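# Sharp Limits on the Robustness of Manifold-approximated Kernel Alignment to Replaced Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-approximated Kernel Alignment (MKA) compares representations through calibrated $k$-nearest-neighbor kernels. It was proposed as a robust alternative to centered kernel alignment, but its stability guarantees concern changes in $k$. We determine how robust it is to changes in the data. For tie-free Euclidean data with $d\ge2$, $k\ge8$, and $n\ge4k$, replacing $m$ of the $n$ samples costs $\Theta(\min\{1,\tau_d\,m\log k/n\})$ in worst-case alignment with the original data. Here $\tau_d$ is the strict kissing number, and the constants are absolute. When $d\ge n$, the worst single replacement lowers the score from $1$ to $2/(\log_2k+O(1))$. For standard Gaussian data with $k=n^{o(1)}$, we find an asymptotic transition at $d=(8.158\ldots)\ln n$. Above it, moving one sample to the origin makes a dataset align better with an independent dataset, modified in the same way, than with its own original. Below it, for $d$ proportional to $\ln n$, polynomially many replacements are needed to lower the score to $3/4$, and we compute the exact exponent.

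## 1 Introduction

Centered Kernel Alignment (CKA) is a standard tool for comparing learned representations (Kornblith et al., 2019). One of its weaknesses is that a single sample can substantially change the score (Davari et al., 2023). Partly for this reason, Islam, Liu, and Sarkar (2026) introduced Manifold-approximated Kernel Alignment (MKA). Each row of its kernel places a fixed total weight on $k$ nearest neighbors, following the affinity rule of UMAP (McInnes et al., 2018). They argue that the fixed row sum reduces the influence of isolated outliers, and they prove stability when $k$ increases by one.

This leaves open how strong a guarantee against corrupted samples is possible. A fixed row sum limits the weight that a sample assigns, but not the number of rows that it influences. It also couples the entries of a row. One new neighbor changes the bandwidth, and with it the weights of neighbors that have not moved.

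We give three results, each with a guarantee and a matching construction. They assume Euclidean distances without ties, $k\ge8$, and $n\ge4k$. First, in every dimension $d\ge2$, we determine the worst-case effect of $m$ replacements up to absolute constants. The tolerable fraction of replacements has order $1/(\tau_d\log k)$, so it decreases as the neighborhood grows. Second, for $d\ge n$, we determine the effect of one replacement, including its leading constant as $k\to\infty$. The score can tend to zero even though the overlap of the neighbor sets tends to one. Third, we show that a single sample already causes a constant loss on high-dimensional Gaussian data, which Islam et al. use to characterize MKA. For $k=n^{o(1)}$, we locate the dimension at which this begins.

Section 2 discusses earlier work, and Section 3 recalls MKA. Section 4 states and interprets the results. Section 5 concludes, and Appendix A contains the proofs.

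## 2 Related Works

Davari et al. (2023) established the sensitivity of CKA to translations of small subsets. More recently, Soares et al. (2026) introduced ordinal similarity indices that change by $O(m/n)$ under $m$ corruptions. They also observed that the dot-product versions of the mutual $k$-nearest-neighbor score and CKNNA (Huh et al., 2024) are sensitive to outliers, while the Euclidean versions remained robust in their experiments. The effects studied here occur with Euclidean distance. We know of no earlier replacement bound for MKA.

Central points tend to become hubs in high dimensions (Radovanović et al., 2010), and planted hubs have been used to attack retrieval (Zhang et al., 2024). Closest to our Gaussian result, Li et al. (2026) insert vectors near the centroid. They give a sufficient condition for the centroid to become a nearest neighbor, which requires an effective dimension of order at least $\log n$. The idea of planting a central point belongs to this line of work. For isotropic data, we add the exact threshold, a converse against all data-dependent replacements, and the effect on the calibrated weights.

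Our tools have classical sources. Bounds on nearest-neighbor in-degrees go back to Stone (1977), and kissing-number versions appear in Miller et al. (1997). Aldaz (2018) bounds the weak-type constant of the centered maximal operator by the strict kissing number; Lemma A.1 is a finite instance of that result. The Gaussian calculation compares Shannon's rate-distortion function with the rate of a mismatched random codebook (see Dembo and Kontoyiannis, 2002). The main new steps are the control of the recalibrated bandwidth in Lemma A.2 and a construction that attains the dimension factor and the factor $\log k$ simultaneously.

## 3 Manifold-approximated Kernel Alignment (MKA)

Let $X=(x_1,\dots,x_n)$ consist of distinct points in $\mathbb R^d$. All datasets are *tie-free*: the distances from any one sample to the others are distinct. Throughout, $k\ge8$, $n\ge4k$, and

$$\ell=\log_2k,\qquad D=1+\ell,\qquad \bar w=\frac{\ell-1}{k-1},\qquad q=(\ell-1)\bar w.$$

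These assumptions imply $D^2\le n/2$, $\bar w\le2/7$, and $q<2/3$.

Let $N_r(i)$ index the $r$ nearest neighbors of $x_i$, and let $\rho_i$ be the distance to the nearest. The kernel of Islam et al. (2026) has $K_{ii}=1$ and

$$K_{ij}=\exp\left(-\frac{\|x_i-x_j\|-\rho_i}{\sigma_i}\right)\quad\text{for }j\in N_k(i).$$

All other entries are zero. The bandwidth $\sigma_i$ is the unique value for which the row sums to $D$. We call $\|x_i-x_j\|-\rho_i$ the *gap* of neighbor $j$.

Let $Y$ have kernel $L$, and let $H=I-\frac1n\mathbf 1\mathbf 1^\top$. With Frobenius inner products and norms,

$$\operatorname{MKA}(X,Y)=\frac{\langle KH,LH\rangle}{\|KH\|\,\|LH\|}=\frac{\langle K,L\rangle-D^2}{\sqrt{(\|K\|^2-D^2)(\|L\|^2-D^2)}}.\tag{1}$$

In rank order, the neighbor weights of a row $K_i$ satisfy $1=w_1\ge\dots\ge w_k$ and sum to $\ell$. Hence

$$w_r\le\min\{1,\ell/r\},\qquad 2+q\le\|K_i\|^2\le D,\qquad \|K_i-L_i\|^2\le2\ell.\tag{2}$$

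Since $\|KH\|^2,\|LH\|^2\ge n$ and $(K-L)H=K-L$, we also have

$$1-\operatorname{MKA}(X,Y)\le\frac{\|K-L\|^2}{2n}.\tag{3}$$

## 4 Robustness of MKA

We use the replacement model of robust statistics (Donoho and Huber, 1983). Define the worst-case loss

$$\Gamma(n,d,k,m)=\sup\,\{1-\operatorname{MKA}(X,X')\},$$

where the supremum is over datasets $X,X'$ in $\mathbb R^d$ with $x_i\ne x_i'$ for at most $m$ indices. Let $\tau_d$ be the *strict kissing number*, the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $1$. For example, $\tau_2=5$ and $\tau_3=12$, and in general $\tau_d=2^{\Theta(d)}$ (see Aldaz, 2018).

**Theorem 4.1 (Worst-case loss).** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $k\ge8$, $n\ge4k$, and $1\le m\le n$,*

$$c\min\left\{1,\frac{\tau_d\,m\log_2k}{n}\right\}\le\Gamma(n,d,k,m)\le\min\left\{1,\frac{150\,\tau_d\,m\log_2k}{n}\right\}.$$

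**Corollary 4.2 (Uniform stability).** *Along any sequence of such parameters, $|\operatorname{MKA}(X,Y)-\operatorname{MKA}(X',Y)|$ tends to zero uniformly over these pairs $X,X'$ and all representations $Y$ if and only if $\tau_d\,m\log k=o(n)$.*

**Theorem 4.3 (One sample).** *For $k\ge8$ and $d\ge n\ge4k$, the infimum of $\operatorname{MKA}(X,X')$ over datasets differing in one sample is*

$$\frac{2}{\log_2k+O(1)},$$

*where the implicit constant is absolute.*

Theorem 4.1 needs no bounds on bandwidths or gaps, and only its constants can be improved. Theorem 4.3 describes its most extreme regime. By (1) and (2), *any* two datasets have alignment at least $(n-D^2)/(nD)=1/(\log_2k+O(1))$. One sample can therefore take a perfect score to within an asymptotic factor of two of this universal floor.

### 4.1 Interpretation

Two kinds of rows drive these results. If the gaps grow rapidly with rank, the row is *sharp*: about $\ell$ neighbors have weight close to one. If the gaps of ranks $2,\dots,k$ are nearly equal, the row is *flat*, with weights close to $(1,\bar w,\dots,\bar w)$. A new nearest neighbor lowers $\rho_i$ and adds the same amount to every old gap. This can turn a sharp row into a flat one while changing only one member of the neighborhood.

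The collapse in Theorem 4.3 is thus caused by the weighting rule. The mutual $k$-nearest-neighbor score, $\frac1{nk}\sum_i|N_k(i)\cap N'_k(i)|$, is at least $(1-1/k)(1-1/n)$ after any single replacement.

### 4.2 Gaussian Spots

Let the samples be independent $\mathcal N(0,I_d)$ vectors, and suppose that

$$n,d\to\infty,\qquad \frac{\ln n}{d}\to\alpha\in[0,\infty),\qquad 8\le k=n^{o(1)}.\tag{4}$$

Define $u\in(0,1]$ and $\delta\in(0,2]$ by

$$\alpha=\tfrac12\left(\ln\tfrac1u-u+u^2\right),\qquad\delta=u+u^2.\tag{5}$$

The first expression is strictly decreasing in $u$, so the solution is unique. We have $\delta=1$ when $1/u$ is the golden ratio $\varphi$, that is, at

$$\alpha_*=\tfrac12(\ln\varphi-\varphi^{-3})=0.12257\ldots,\qquad 1/\alpha_*=8.158\ldots$$

Let $m^*(X)$ be the least number of replacements that can produce $\operatorname{MKA}(X,X')\le3/4$. The replacements may depend on all of $X$. Let $X^\circ$ denote $X$ with its last sample moved to the origin.

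**Theorem 4.4 (Gaussian transition).** *Assume (4).*

*(a) If $\alpha<\alpha_*$, then $m^*(X)=1$ with probability tending to one. Moreover, if $Y$ is an independent copy of $X$, then*

$$\operatorname{MKA}(X,X^\circ)\le\frac{1+\ell\bar w}{2+q}+o_P(1),$$

$$\operatorname{MKA}(X,Y)\le\frac1{2+q}+o_P(1),\qquad \operatorname{MKA}(X^\circ,Y^\circ)\ge\frac2{2+q}-o_P(1).$$

*(b) If $\alpha\ge\alpha_*$, put $R=\frac12\ln(1/\delta)$. Then $0\le R<\alpha$ and*

$$m^*(X)=n^{R/\alpha+o_P(1)}.$$

*For each fixed $\varepsilon>0$, every choice of at most $e^{d(R-\varepsilon)}$ replacements leaves $\operatorname{MKA}(X,X')\ge1-o_P(1)$, uniformly over the choice. Some choice of at most $e^{d(R+\varepsilon)}$ replacements gives $\operatorname{MKA}(X,X')\le\frac12+o_P(1)$.*

Part (a) reverses a ranking. For $k=100$, the limiting score between $X^\circ$ and its original is at most $0.60$, although they share all but one sample. Its limiting score with the independent dataset $Y^\circ$ is at least $0.86$. Without the central sample, the two independent datasets score at most $0.44$. If $k\to\infty$, then $\operatorname{MKA}(X^\circ,Y^\circ)\to1$ in probability.

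## 5 Discussion and Conclusions

MKA has a distribution-free robustness guarantee in fixed dimension. At fixed $d$ and $k$, one sample costs $O(1/n)$, however far it moves. This supports the motivation of Islam et al. (2026). The guarantee necessarily deteriorates by the factor $\tau_d\log k$, and on Gaussian data it is lost once the dimension exceeds an explicit multiple of $\ln n$. The damaging samples in our examples are central, so a filter that only removes remote points would miss them.

The results have limitations. The constants in Theorem 4.1 are not optimized, and its extremal example uses widely separated scales. Corollary 4.2 identifies when all comparisons are stable, but not the exact rate for a third representation $Y$. Theorem 4.4 is asymptotic and covers neither anisotropic data nor polynomially large $k$. We have not measured these effects on trained networks.

## Appendix

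## A Proofs

Write $\tau=\tau_d$ and $p=\lfloor\ell\rfloor$. Primes refer to $X'$. We repeatedly use summation by parts in the following form. If $f_1\ge\dots\ge f_k\ge0$ and every partial sum of $(a_r)$ is at most the corresponding partial sum of $(b_r)$, then $\sum a_rf_r\le\sum b_rf_r$.

### A.1 The upper bound in Theorem 4.1

Let $S$ be a set of $m$ indices. For $i\notin S$, define

$$M_i=\max_{1\le r\le k}\frac{|S\cap N_r(i)|}{r}.$$

**Lemma A.1 (Covering).** *For $\lambda>0$, at most $\tau m/\lambda$ indices $i\notin S$ have $M_i\ge\lambda$. Consequently,*

$$\sum_{i\notin S}M_i^2\le2\tau m,\qquad\sum_{i\notin S}|S\cap N_r(i)|\le\tau mr\quad(1\le r\le k).$$

*Proof.* For each $i$ with $M_i\ge\lambda$, choose a maximizing rank $r_i$. Take the closed ball centered at $x_i$ through its $r_i$-th neighbor. It contains $r_i+1$ samples, of which at least $\lambda r_i>0$ belong to $S$. Hence at most $r_i$ of its samples lie outside $S$.

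Process these balls in order of decreasing radius. Keep a ball if its center lies in no ball already kept. The kept balls cover all the centers, and the distance between two kept centers exceeds both radii. A point common to two kept balls therefore sees their centers at an angle greater than $60^\circ$. So no point lies in more than $\tau$ kept balls. The number of centers is thus at most $\sum_{\rm kept}r_i\le\tau m/\lambda$.

Integrating this bound against $2\lambda\,d\lambda$ on $(0,1]$ gives the first consequence. For the second, apply the bound to each singleton of $S$ with $\lambda=1/r$, and sum. ∎

Now let $X$ and $X'$ agree outside $S$, and call the samples outside $S$ *unmoved*. For $i\notin S$, put $\mu_i=M_i+M_i'$. Call the members of

$$\mathcal C_i=(N_k(i)\cap N'_k(i))\setminus S$$

*common* neighbors, and call all other neighbors *private*. Let $b_i(r)$ and $b_i'(r)$ count the private neighbors of rank at most $r$ in $X$ and $X'$.

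Let $s=|S\cap N_k(i)|$. The $k-s$ nearest unmoved samples belong to $N_k(i)$. An unmoved private neighbor in $X'$ therefore has rank greater than $k-s$. This gives

$$b_i'(r)\le|S\cap N_r'(i)|+(r-k+s)_+\le|S\cap N'_r(i)|+\frac rk|S\cap N_k(i)|.$$

Using the definition of $\mu_i$ and Lemma A.1, we obtain

$$b_i'(r)\le\mu_ir,\qquad\sum_{i\notin S}b'_i(r)\le2\tau mr.\tag{6}$$

The same bounds hold for $b_i$.

**Lemma A.2 (Recalibration).** *Let $r_0=\min\{k,\lfloor4\ell\rfloor\}$. For every $i\notin S$,*

$$\sum_{j\in\mathcal C_i}(K_{ij}-K'_{ij})^2\le32\ell\mu_i^2+2b_i(r_0)+2b_i'(r_0).$$

*Proof.* Write $\mu=\mu_i$. If $\mu>1/4$, the claim follows from (2). Otherwise the nearest neighbor is unmoved in both datasets, so $\rho_i=\rho_i'$. By symmetry, assume $\theta=\sigma_i'/\sigma_i\le1$.

For $j\in\mathcal C_i$ we have $K_{ij}=(K'_{ij})^\theta$. Put $e_j=K_{ij}-K'_{ij}$. The inequality $x^\theta\le\theta x+1-\theta$ gives $0\le e_j\le1-\theta$.

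Let $a$ be the total weight of the private neighbors in $K_i'$. The two rows have equal sums. Together with (6) and summation by parts, this yields

$$\sum_{j\in\mathcal C_i}e_j\le a\le\mu\ell.\tag{7}$$

Split $a=a_0+a_1$, where $a_0$ comes from ranks at most $4\ell$ in $X'$. If $a_0\ge a_1$, then $\sum e_j^2\le2a_0\le2b_i'(r_0)$, and we are done.

Suppose that $a_1>a_0$. Let $T$ be the total weight in $K_i'$ of the common neighbors of rank greater than $2\ell$. For $4\ell<r\le k$, at most $\mu r$ ranks up to $r$ are private. At least $r-2\ell-\mu r\ge r/4$ ranks in $(2\ell,r]$ are common. Summation by parts gives $a_1\le4\mu T$. In particular, $T>0$ and $a\le8\mu T$.

By (2), every weight $x$ counted in $T$ is at most $1/2$, so $x^\theta-x\ge(1-\theta)x\ln2$. Summing and using (7), we get

$$(1-\theta)T\ln2\le8\mu T.$$

Thus $1-\theta\le12\mu$, and $\sum e_j^2\le(1-\theta)\mu\ell\le12\ell\mu^2$. ∎

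*Proof of the upper bound.* The rows indexed by $S$ contribute at most $2m\ell\le\tau m\ell$ to $\|K-K'\|^2$.

In the other rows, the entries outside $\mathcal C_i$ contribute at most the sum of the squared private weights of both kernels. By (2), (6), and summation by parts, their total is at most

$$4\tau m\sum_{r\ge1}\min\{1,\ell/r\}^2\le8\tau m\ell.$$

Lemma A.1 gives $\sum\mu_i^2\le8\tau m$. By Lemma A.2 and (6), the common entries contribute at most $(256+32)\tau m\ell$.

Hence $\|K-K'\|^2\le297\tau m\ell$, and (3) applies. Finally, $\Gamma\le1$ because $\langle K,K'\rangle\ge n>D^2$. ∎

### A.2 The constructions

In this subsection, $n,d,k,m$ are fixed and a parameter $\epsilon$ tends to zero. To remove ties, we perturb all positions generically by at most $e^{-1/\epsilon}$, using the same perturbation for an unmoved sample in both datasets. This affects none of the limits or estimates below.

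**Lemma A.3 (Flat and sharp rows).** *Consider a family of rows with gaps $0=\Delta_1<\dots<\Delta_k$.*

*(i) If $r,s\ge2$ and $\Delta_r/\Delta_s\to1$, then $w_r-w_s\to0$.*

*(ii) If $\Delta_{p+1}/\Delta_p\to\infty$ and $\Delta_{p+2}/\Delta_{p+1}\to\infty$, then $w_r\to1$ for $r\le p$ and $w_r\to0$ for $r\ge p+2$.*

*Proof.* We have $w_r=w_s^{\Delta_r/\Delta_s}$. Part (i) follows from $0\le x^\theta-x\le1-\theta$ for $x,\theta\in(0,1]$.

For (ii), pass to any subsequence on which the weights converge. If $\lim w_p<1$, then $w_{p+1}\to0$, and the limiting sum is less than $p\le\ell$. If $\lim w_{p+2}>0$, then $w_{p+1}\to1$, and the limiting sum is at least $p+1>\ell$. Both are impossible. ∎

*Proof of the lower bound in Theorem 4.1.* We arrange for each moved sample to flatten up to $\tau$ sharp rows, while keeping $\|K\|^2=O(n)$. All implicit constants are absolute.

**Step 1: the datasets.** Choose unit vectors $u_1,\dots,u_\tau$ and $h\in(0,0.01)$ such that $\|u_a-u_b\|>1+2h$ for $a\ne b$. Since $d\ge2$, we can choose unit vectors $v_a\perp u_a$. An *arm* consists of the *anchor* $u_a$ and the $2p+1$ *satellites*

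$$y_{a,r}=u_a+(1+h+\epsilon^{2p+2-r})\left(u_a\cos\frac r{30\ell}+v_a\sin\frac r{30\ell}\right),\qquad1\le r\le2p+1.$$

An arm has $2p+2\le k$ points. For $\epsilon<h$, each of its satellites is within $0.1$ of $2u_a$. Also, $\|2u_a-u_b\|>\sqrt3$ for $a\ne b$. It follows that the $2p+1$ points nearest to an anchor are its own satellites. Each satellite is within $0.2$ of the other satellites of its arm, and farther than $1$ from all remaining points.

Take

$$P=\min\{\tau m,\lfloor n/(4p+4)\rfloor\}$$

arms, so that $Pp\ge\frac1{11}\min\{\tau m\ell,n\}$. Divide them into $g=\lceil P/\tau\rceil\le m$ *stars*, each using distinct directions $u_a$. Fix a unit vector $\mathbf e$, and place star $s=1,\dots,g$ by the map $z\mapsto10^{s-1}(10\mathbf e+z)$.

The remaining samples, at least $n/2\ge2k$ in number, form the *core*. Place them at $\epsilon\mathbf e,\epsilon^2\mathbf e,\epsilon^3\mathbf e,\dots$. This defines $X$. To obtain $X'$, move $g$ core samples to the star centers $10^s\mathbf e$.

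The kernel is invariant under scaling, so we may measure the distances from a star in its own units. In these units, its points are farther than $6$ from the core, the other stars, and their centers. They are within $14$ of every core point.

**Step 2: the norm of $K$.** The anchors contribute at most $PD=O(n)$ to $\|K\|^2$.

Consider a core point with $t\ge2$ core points closer to the origin, and put $t'=\min\{t,k\}$. Its neighbors of ranks $2,\dots,t'$ have gaps proportional to $1-\epsilon,\dots,1-\epsilon^{t'-1}$. Lemma A.3(i) and (2) give $w_2\le\ell/t'+o(1)$. The squared norm of its row is therefore at most $2+\ell^2/t'+o(1)$. Including the two points with $t\le1$, the core contributes at most

$$2n+2\ell+\ell^2\ln k+n\ell^2/k+o(1)=O(n).$$

Now consider a satellite, with bandwidth $\sigma$. All $k$ of its neighbors are within distance $14$, so $\ell\ge ke^{-14/\sigma}$. Thus

$$1/\sigma\ge\tfrac1{14}\ln(k/\ell)\ge c_0\ell$$

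for an absolute $c_0>0$. A satellite $t$ steps away on the same arm has limiting distance $2(1+h)\sin(t/(60\ell))$. For small $\epsilon$, its gap is at least $(t-1)/(40\ell)$, so its weight is at most $e^{-c_0(t-1)/40}$. There are at most two such satellites for each $t$. Every other neighbor has gap at least $0.8$, and their squared weights sum to at most $\ell e^{-0.8c_0\ell}=O(1)$. Each satellite row therefore has squared norm $O(1)$.

Altogether, $\|KH\|^2\le C_0n$ for small $\epsilon$, with $C_0$ absolute.

**Step 3: separating the kernels.** Let $W$ vanish outside the anchor rows. In an anchor row, it equals $+1$ at that arm's satellites $1,\dots,p$, equals $-1$ at its satellites $p+2,\dots,2p+1$, and vanishes elsewhere. Then $WH=W$ and $\|W\|^2=2Pp$.

In $X$, Lemma A.3(ii) applies to each anchor, so $\langle W,KH\rangle\to Pp$. In $X'$, the nearest neighbor of an anchor is the center of its star, at distance $1$. All its satellites remain among its $k$ neighbors, and their gaps tend to $h$. Lemma A.3(i) gives $\langle W,K'H\rangle\to0$.

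Since $\|K'H\|^2\ge n$, the Cauchy–Schwarz inequality with $W$ gives

$$2\big(1-\operatorname{MKA}(X,X')\big)=\left\|\frac{KH}{\|KH\|}-\frac{K'H}{\|K'H\|}\right\|^2\ge\frac{Pp}{2C_0n}-o(1).\tag{8}$$

The lower bound on $Pp$ completes the proof. ∎

*Proof of Corollary 4.2.* The identity in (8) holds for every pair of datasets. With Cauchy–Schwarz, it gives $|\operatorname{MKA}(X,Y)-\operatorname{MKA}(X',Y)|\le\sqrt{2\Gamma}$. Taking $Y=X$ shows that the supremum of the left side is at least $\Gamma$. Now apply Theorem 4.1. ∎

*Proof of Theorem 4.3.* We first bound the score from below. For an unmoved index $i$, let $v,v'$ be the restrictions of $K_i,K_i'$ to the other unmoved samples, ordered by distance from $x_i$. Both vectors are nonincreasing, have entries in $[0,1]$, and have sums at most $\ell$.

Put $a=\max_r(v_r-v_r')_+$ and $b=\max_r(v_r'-v_r)_+$. We claim that $a+b\le1$. This is clear if either is zero. Otherwise, let them be attained at $r$ and $s$. Then

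$$a+b=(v_r-v_s)+(v'_s-v'_r),$$

where one term is nonpositive and the other is at most $1$. Consequently,

$$\|v-v'\|^2\le a\sum_rv_r+b\sum_rv'_r\le\ell.$$

Including the moved row and column gives $\|K-K'\|^2\le n(\ell+2)$. Let $G=\langle KH,K'H\rangle\ge n-D^2$. Since $2\|KH\|\|K'H\|\le2G+\|K-K'\|^2$,

$$\frac2{\operatorname{MKA}(X,X')}\le2+\frac{\ell+2}{1-D^2/n}\le\ell+O(1).$$

For the matching example, divide $n-1$ samples into two groups, each of size at least $n/2-1$. Realize each group as a simplex with edge lengths $1+\epsilon^j$, using a different integer $j\ge1$ for each edge. This is possible for small $\epsilon$, because the Gram matrix of the edges at one vertex of a regular simplex is positive definite. Place the two simplices far apart. Put the last sample at the centroid of the first simplex in $X$, and at the centroid of the second in $X'$.

Lemma A.3(ii) applies to the vertices of a simplex whose centroid is empty. A centroid has limiting distance less than $1/\sqrt2$ from its vertices. When it is occupied, Lemma A.3(i) shows that the weights of each vertex tend to $(1,\bar w,\dots,\bar w)$. Therefore

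$$\langle K,K'\rangle\le n(1+\ell\bar w)+o(1),\qquad\|K\|^2,\|K'\|^2\ge2n+(p-1)(n/2-1)-o(1).$$

By (1), and because $\ell^2\bar w=O(1)$,

$$\frac2{\operatorname{MKA}(X,X')}\ge\frac{p+3-2(\ell+D^2)/n}{1+\ell\bar w}-o(1)\ge\ell-O(1).\qquad∎$$

### A.3 Gaussian data

Assume (4), and fix a small $\eta>0$. Call $i$ *typical* if, in $X$,

$$\left|\frac{\|x_i\|}{\sqrt d}-1\right|\le\eta\quad\text{and}\quad\left|\frac{\|x_i-x_j\|}{\sqrt d}-\sqrt\delta\right|\le2\eta\ \text{ for all }j\in N_k(i).$$

**Lemma A.4 (Typical neighborhoods).** *The number of atypical indices is $o_P(n/\ell)$.*

*Proof.* Since $\ell=O(d)$, it suffices by Markov's inequality to show that a given index is atypical with probability exponentially small in $d$. For the norm condition, this is the usual chi-square bound.

Condition on an $x_i$ that satisfies the norm condition, and let $\tilde x=\sqrt d\,x_i/\|x_i\|$. It is enough that no other sample lies within $(\sqrt\delta-\eta)\sqrt d$ of $\tilde x$, and that at least $k$ lie within $(\sqrt\delta+\eta)\sqrt d$.

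By rotation invariance, $\|\tilde x-x_j\|^2$ is distributed as a sum of $d$ independent copies of $Z=(1+\xi)^2$, with $\xi\sim\mathcal N(0,1)$. We have $\mathbb Ee^{-tZ}=(1+2t)^{-1/2}e^{-t/(1+2t)}$. Cramér's theorem gives

$$\mathbb P(\|\tilde x-x_j\|^2\le vd)=e^{-dI(v)+o(d)},\qquad I(v)=\sup_{t\ge0}\left[-tv+\tfrac12\ln(1+2t)+\frac t{1+2t}\right].$$

For $0<v\le2$, the maximizer satisfies $v=s+s^2$ with $s=1/(1+2t)$. Substitution gives $I(v)=\frac12(\ln(1/s)-s+s^2)$. Thus $I$ is strictly decreasing on $(0,2]$, vanishes on $[2,\infty)$, and satisfies $I(\delta)=\alpha$.

A union bound proves the first requirement. If $\alpha>0$, the count in the second requirement is binomial with exponentially large mean, while $k=e^{o(d)}$, so Chebyshev's inequality suffices. If $\alpha=0$, then $\delta=2=\mathbb EZ$ and $n=e^{o(d)}$. An upper-tail Chernoff bound and a union bound then place all other samples within the required distance. ∎

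By (2), the atypical rows contribute $o_P(n)$ to every kernel inner product below.

*Proof of Theorem 4.4(a).* Here $\delta>1$. Take $3\eta<\sqrt\delta-1$, and let $K^\circ,L^\circ$ be the kernels of $X^\circ,Y^\circ$.

For a typical $i<n$, the nearest neighbor in $X^\circ$ is the origin. The other $k-1$ neighbors belong to $N_k(i)$, so their gaps lie in the interval $(\sqrt\delta-1\pm3\eta)\sqrt d$. Their smallest weight is at most their average weight $\bar w$. Each of their weights is therefore at most $\bar w^\theta$, where

$$\theta=\frac{\sqrt\delta-1-3\eta}{\sqrt\delta-1+3\eta}.$$

Put $\omega=\sup_{k\ge8}\ell(\bar w^\theta-\bar w)$. Since $\ell\bar w^{1/2}\to0$ as $k\to\infty$, we have $\omega\to0$ as $\eta\to0$. For these rows,

$$K_{in}^\circ=1,\qquad\|K_i^\circ\|^2\le2+q+\omega,\qquad\langle K_i,K_i^\circ\rangle\le1+K_{in}+\ell\bar w+\omega.$$

Exchangeability gives $\mathbb EK_{ij}=\ell/(n-1)$ for $i\ne j$, so $\sum_{i<n}K_{in}=o_P(n)$. The same statements hold for $Y$. Summing over rows, and using that $\eta$ is arbitrarily small, we obtain

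$$\frac{\langle K,K^\circ\rangle}n\le1+\ell\bar w+o_P(1),\qquad\frac{\langle K^\circ,L^\circ\rangle}n\ge2-o_P(1),\qquad\frac{\|K^\circ\|^2}n,\frac{\|L^\circ\|^2}n=2+q+o_P(1).$$

By independence, the nonnegative variable $\langle K,L\rangle-n$ has mean $n\ell^2/(n-1)=o(n)$. The three score bounds now follow from (1), (2), and $D^2=o(n)$. Finally,

$$\frac{1+\ell\bar w}{2+q}=1-\frac{1-\bar w}{2+q}\le\frac{41}{56}<\frac34,$$

so $m^*(X)=1$ with probability tending to one. ∎

*Proof of Theorem 4.4(b).* Here $\delta\le1$, so $R\ge0$. By (5),

$$\alpha-R=\tfrac12\big(\ln(1+u)-u+u^2\big)>0.$$

We may assume that $\varepsilon<\alpha-R$.

**Few replacements.** For $z\in\mathbb R^d$, let $Q(z)$ count the samples with

$$\|x_i\|\ge(1-\eta)\sqrt d\quad\text{and}\quad\|x_i-z\|\le(\sqrt\delta+3\eta)\sqrt d.$$

A ball of radius $s\sqrt d$ has volume at most $(2\pi es^2)^{d/2}$. On the region being counted, the Gaussian density is at most $(2\pi e)^{-d/2}e^{\eta d}$. For sufficiently small $\eta$,

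$$\mathbb EQ(z)\le n\big[(\sqrt\delta+3\eta)e^\eta\big]^d\le\nu:=ne^{-d(R-\varepsilon/2)}.$$

The quantity $\nu$ grows exponentially in $d$, and the binomial Chernoff bound gives $\mathbb P(Q(z)\ge6\nu)\le2^{-6\nu}$.

The closed $k$-neighbor ball of a typical sample lies in the ball of radius $3\sqrt d$ about the origin. The latter has an $\eta\sqrt d$-net of size at most $(1+6/\eta)^d$. Take a union bound over this net. With probability tending to one, *every* point of $\mathbb R^d$ lies in the $k$-neighbor balls of at most $6\nu$ typical samples.

The row of an unmoved sample can change only if its $k$-neighbor ball in $X$ contains an old or a new position of a moved sample. For $m\le e^{d(R-\varepsilon)}$, the number of changed rows is therefore at most

$$m+12m\nu+o_P(n/\ell)=o_P(n/\ell),$$

uniformly over the replacements. Equations (2) and (3) give $\operatorname{MKA}(X,X')\ge1-o_P(1)$.

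**Many replacements.** We use the covering theorem of Rogers (1963): for fixed $\lambda>1$ and large $d$, a ball of radius $\lambda$ in $\mathbb R^d$ can be covered by $O(d^{5/2}\lambda^d)$ unit balls.

Cover the ball of radius $(1+\eta)\sqrt d$ about the origin by $J$ balls of radius $(\sqrt\delta-3\eta)\sqrt d$. For small $\eta$ and large $d$, we can arrange that $m=kJ\le e^{d(R+\varepsilon)}$. In particular, $m\ell=o(n)$. Move the samples in $S=\{1,\dots,m\}$ to generic positions, with $k$ of them within $\eta\sqrt d/2$ of each covering center.

Every typical unmoved sample now has $k$ moved samples closer to it than any unmoved sample. Hence $N'_k(i)\subseteq S$, and

$$\langle K_i,K_i'\rangle\le1+\sum_{j\in S}K_{ij}.$$

By exchangeability, $\mathbb E\sum_{i\notin S}\sum_{j\in S}K_{ij}\le m\ell=o(n)$. The moved and atypical rows contribute $o_P(n)$. Thus $\langle K,K'\rangle\le n+o_P(n)$, and (1) and (2) give $\operatorname{MKA}(X,X')\le\frac12+o_P(1)$.

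The two bounds show that $d^{-1}\ln m^*(X)\to R$ in probability, which is the stated exponent. ∎
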